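# Distributed Jacobi-Proximal ADMM with I.I.D. Data and the Range of a Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the distributed Jacobi-proximal ADMM of Xiao, Deng and Xu when every agent holds $b$ independent convex losses from one distribution. The losses satisfy a mean-square Lipschitz condition with constant $\sigma$, which is dimension-free for linear prediction. The algorithm uses admissible scalar proximal weights and starts from zero, within distance $R$ of a population minimizer. On every vertex-transitive network with equal proximal weights, the worst-case excess risk of an agent's ergodic average is determined up to absolute constants, for every iteration number $k$, penalty parameter and damping parameter $\gamma\in(0,2]$. After tuning, it has order $\sigma R/\sqrt{bN}$, where $N$ is the expected number of distinct agents visited by a random walk of about $2k+\gamma k^2$ steps. When such networks converge locally to an infinite graph and the parameters are fixed, the rate $O(1/k)$ survives exactly when the limit is transient. On arbitrary connected networks, the upper and lower bounds differ by two explicit inhomogeneity factors.

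**Keywords:** consensus convex optimization; distributed Jacobi-proximal ADMM; excess risk; range of a random walk; logistic regression

## 1. Introduction

Suppose that $n$ agents on a connected graph have to solve

$$\min_{w\in\mathbb R^m}\ \sum_{i=1}^n f_i(w),\tag{1.1}$$

where the convex function $f_i$ is available to agent $i$ alone. In learning and estimation, $f_i$ is built from a random sample, and the purpose of solving (1.1) is to make the population objective $F=\mathbb Ef_i$ small.

Distributed versions of the alternating direction method of multipliers (ADMM) give each agent a copy of $w$ and impose agreement along the edges [2,3]. Building on [4], Xiao, Deng and Xu [1] proposed a Jacobi-proximal version, DJP-ADMM, with a damping parameter $\gamma\in(0,2]$. Their bound for the ergodic averages $y_i^k$ is

$$\sum_{i=1}^n f_i(y_i^k)-\min_w\sum_{i=1}^n f_i(w)\le \frac{V^0}{k},\tag{1.2}$$

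with a constant $V^0$ that involves no spectral gap. However, (1.2) evaluates each $f_i$ at its owner's copy, so it does not say whether any one copy is good for the whole problem. Both experiments in [1] draw the data independently from one distribution. This suggests a question: *with such data, how good is an agent's own vector after $k$ iterations, and on which networks does the rate $O(1/k)$ survive as $n\to\infty$?*

Earlier work falls into three groups. The first gives bounds in terms of the spectral gap $\mu$ of the network, as in [3,5,6] for ADMM. For arbitrary $\sigma$-Lipschitz convex objectives on a ball of radius $R$, the optimal guarantee after $k$ communication rounds, over networks with gap $\mu$, has order $\sigma R/(k\sqrt\mu)$ [7]. The statistical analysis of distributed subgradient descent in [8] also uses the gap. These bounds deteriorate on large grids.

The second group avoids the gap for other algorithms. Berthier, Bach and Gaillard [9] designed gossip iterations for averaging whose speed depends on the spectral dimension. Vogels, Hendrikx and Jaggi [10] introduced an effective number of neighbors for stochastic gradient descent on smooth strongly convex problems.

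The third group, which is the closest, concerns learning with an explicit Laplacian regularizer. Traces of inverse Laplacian-type matrices appear in the bounds of Maurer [11] and of Wang, Wang, Kolar and Srebro [12], and the latter also give distributed algorithms for the regularized problem. The upper bound below contains a trace of the same kind. To our knowledge, it was not known that unmodified ADMM obeys such a bound, or that the bound is its true worst-case risk on vertex-transitive networks.

Under Assumptions 1 and 2 below (scalar proximal weights, zero initialization and i.i.d. Lipschitz losses), the results are as follows.

(1) Upper and lower bounds on the excess risk hold on every connected network, without smoothness or strong convexity. They match up to absolute constants on vertex-transitive networks with equal proximal weights.

(2) On those networks the tuned worst-case risk has order $\sigma R/\sqrt{bN}$, where $N$ is the expected range of a random walk with mean lifetime $2k-1+\gamma k(k-1)$. An agent thus performs as if it had pooled the data met by that walk.

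(3) For fixed parameters, the rate $O(1/k)$ survives in a local limit of vertex-transitive networks if and only if the limit is transient. On the two-dimensional torus with fixed $\gamma$, the tuned method needs order $\sqrt{n\log n}$ iterations to reach the centralized risk $\sigma R/\sqrt{bn}$. The gap-based guarantee reaches this level only after order $n\sqrt b$ rounds.

Section 2 fixes the algorithm and the data model. Section 3 proves the upper bound. Section 4 proves the lower bound and examines the parameters and the network. Section 5 treats logistic regression, and Section 6 concludes.

## 2. Problem Formulation and the Algorithm

Let $G$ be a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with degrees $d_i$. Let $A$ be its edge-node incidence matrix and $L=A^TA$ its Laplacian. Matrices indexed by agents or edges act blockwise on vectors with blocks in $\mathbb R^m$, but traces and diagonal entries always refer to the $n\times n$ matrices. Write $f(x)=\sum_if_i(x_i)$ and $\|x\|_Q^2=\langle Qx,x\rangle$.

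Given a penalty parameter $\rho>0$ and proximal matrices $P_i=p_iI_m$, put

$$s_i=p_i+\rho d_i,\qquad S=\operatorname{diag}(s_i),\qquad Q=S-\rho L.$$

This $Q$ is the matrix of the same name in [1]. After the squares are expanded, the method of [1] reads as follows.

**Algorithm 1 (DJP-ADMM, started from zero).** Set $x^0=0$ and $\lambda^0=0$. For $t=1,2,\dots$, compute in parallel

$$x_i^{t}=\arg\min_{w}\Big\{f_i(w)+\big\langle(\rho Lx^{t-1}-A^T\lambda^{t-1})_i,\,w\big\rangle+\frac{s_i}{2}\|w-x_i^{t-1}\|^2\Big\},$$

and then $\lambda^t=\lambda^{t-1}-\gamma\rho Ax^t$.

Let $X^t=x^1+\dots+x^t$, with $X^0=0$, and let $y^t=X^t/t$ be the ergodic average. Since $\lambda^t=-\gamma\rho AX^t$, the optimality condition of the primal step is

$$g^t:=-\gamma\rho LX^{t-1}-\rho Lx^t-Q(x^t-x^{t-1})\in\partial f(x^t).\tag{2.1}$$

**Assumption 1.** *$0<\gamma\le2$, and $Q$ is positive semidefinite.*

This forces $p_i\ge0$. It holds on every graph for the choice $p_i=\rho d_i$ used in [1].

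**Assumption 2.** *The local objectives are*

$$f_i=r+\frac1b\sum_{j=1}^b\ell_{ij},$$

*where $r:\mathbb R^m\to\mathbb R$ is a deterministic convex function. The pairs $(\ell_{ij},B_{ij})$ are i.i.d., each $\ell_{ij}$ is convex with $\ell_{ij}(0)=0$, and the matrices $B_{ij}$ satisfy*

$$|\ell_{ij}(w)-\ell_{ij}(w')|\le\|B_{ij}(w-w')\|\quad\forall w,w',\qquad \mathbb E\|B_{ij}\|_F^2\le\sigma^2.$$

*The function $F=\mathbb Ef_i$ has a finite infimum $F^*$.*

**Remark 1.** For a 1-Lipschitz convex function of $\langle a,w\rangle$, one can take $B=a^T$ and $\sigma^2=\mathbb E\|a\|^2$ in any dimension. A general $\Lambda$-Lipschitz convex loss is covered with $\sigma^2=m\Lambda^2$. The test objectives $\frac12(w-\theta_i)^2$ of [1] are covered, up to additive constants, by $r(w)=w^2/2$ and $\ell_{i1}(w)=-\theta_iw$.

The *excess risk* after $k$ iterations is

$$\mathcal R_k=\frac1n\sum_{i=1}^n\mathbb E\big[F(y_i^k)-F^*\big].$$

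For fixed $m\ge1$ and $\sigma,R>0$, the *worst-case excess risk* $\mathcal R_k^*$ is the supremum of $\mathcal R_k$ over all distributions in Assumption 2 for which $r=0$ and $F$ has a minimizer of norm at most $R$.

## 3. Convergence Analysis

This section identifies the quadratic form that the iteration controls, relates it to a random walk, and bounds the risk. For $t\ge1$, let

$$\beta_t=2+\gamma(t-1),\qquad H_t=\frac1tQ+\rho\beta_tL.\tag{3.1}$$

Then $tH_t=S+(t\beta_t-1)\rho L\succeq S\succ0$. Since $\gamma\le2$, both $\beta_t/t$ and $H_t/t$ are nonincreasing in $t$.

Fix $k\ge1$, and let $\bar s$ be the mean of the $s_i$. Define

$$\eta=\frac k{\bar s},\qquad h_i=(H_k^{-1})_{ii},\qquad \kappa=\frac{s_{\max}}{s_{\min}},\qquad \chi=\Big(\frac1n\sum_ih_i\Big)\Big(\frac1n\sum_i\frac1{h_i}\Big).$$

The numbers $\kappa,\chi\ge1$ measure the inhomogeneity of the network.

The matrix $W=I-\rho S^{-1}L$ is stochastic and has stationary distribution $\pi_i=s_i/(n\bar s)$. For $p_i=\rho d_i$ it is the lazy simple random walk. Start this walk from $\pi$ and run it for an independent geometric number $\tau\in\{0,1,\dots\}$ of steps, with mean

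$$T=k\beta_k-1=2k-1+\gamma k(k-1).$$

Let $N$ be the *expected number of distinct vertices visited*, including the starting vertex.

**Lemma 1.** *Under Assumption 1, the matrix $K=\mathbb EW^\tau$ satisfies*

$$K=\big(I+T(I-W)\big)^{-1},\qquad h_i=\frac{kK_{ii}}{s_i},\qquad N=\sum_i\frac{\pi_i}{K_{ii}}.$$

*Consequently,*

$$\frac1n\sum_i\frac1{h_i}=\frac N\eta,\qquad \frac1n\operatorname{tr}H_k^{-1}=\frac{\chi\eta}{N}.\tag{3.2}$$

**Proof.** Summing the series $K=\frac1{T+1}\sum_{t\ge0}\big(\frac T{T+1}\big)^tW^t$ gives the first formula. The second follows from $kH_k=S+T\rho L=SK^{-1}$.

By stationarity, the walk ends at $i$ with probability $\pi_i$. Given that it visits $i$, it ends there with probability $K_{ii}$, by the strong Markov property and the lack of memory of $\tau$. Hence it visits $i$ with probability $\pi_i/K_{ii}$. Summing over $i$ gives the third formula, and (3.2) follows. □

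The next lemma is the usual ergodic inequality for proximal ADMM (compare Lemmas 1 and 2 of [1]). The comparison point need not be a consensus vector, which is essential in Section 4.

**Lemma 2.** *Under Assumption 1, for all convex $f_i$, all $t\ge1$ and all $u\in\mathbb R^{mn}$,*

$$t\big(f(y^t)-f(u)\big)+\frac12\|x^t\|_Q^2+\frac{\rho t\beta_t}{2}\|Ay^t\|^2\le\langle Qx^t,u\rangle+\rho\Big\langle A\Big(X^t+\gamma\sum_{l=1}^{t-1}X^l\Big),Au\Big\rangle.\tag{3.3}$$

**Proof.** Convexity gives $t(f(y^t)-f(u))\le\sum_{l=1}^t\langle g^l,x^l-u\rangle$. By (2.1), the sum $-\sum_l\langle g^l,u\rangle$ equals the right side of (3.3). Moreover,

$$\sum_{l=1}^t\langle Q(x^l-x^{l-1}),x^l\rangle\ge\frac12\|x^t\|_Q^2,\qquad 2\sum_{l=1}^t\langle AX^{l-1},Ax^l\rangle=\|AX^t\|^2-\sum_{l=1}^t\|Ax^l\|^2.$$

Therefore

$$-\sum_{l=1}^t\langle g^l,x^l\rangle\ge\frac12\|x^t\|_Q^2+\frac{\gamma\rho t^2}{2}\|Ay^t\|^2+\frac{(2-\gamma)\rho}2\sum_{l=1}^t\|Ax^l\|^2.$$

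The last sum is at least $t\|Ay^t\|^2$, which gives (3.3). □

It remains to compare the sample objective with the population objective. For a fixed $w\in\mathbb R^m$, define

$$Z(v)=\sum_{i=1}^n\big[(F-f_i)(w+v_i)-(F-f_i)(w)\big],\qquad \zeta_t^\pm=\sup_{v\in\mathbb R^{mn}}\Big\{\pm Z(v)-\frac14\|v\|_{H_t}^2\Big\}.$$

The following proof combines symmetrization with a quadratic offset, as in [13], and Maurer's vector contraction argument [14].

**Lemma 3.** *Under Assumptions 1 and 2, $\ \mathbb E\zeta_t^\pm\le2\pi\sigma^2b^{-1}\operatorname{tr}H_t^{-1}$.*

**Proof.** Put $\phi_{ij}(v)=(\ell_{ij}(w+v_i)-\ell_{ij}(w))/b$, so that $Z=\sum_{i,j}(\mathbb E\phi_{ij}-\phi_{ij})$. Replace the expectations by an independent copy of the sample, using Jensen's inequality. Then insert independent uniform signs $\omega_{ij}$ and split the supremum in two. This gives

$$\mathbb E\zeta_t^\pm\le2\,\mathbb E\sup_v\Big\{\sum_{i,j}\omega_{ij}\phi_{ij}(v)-\frac18\|v\|_{H_t}^2\Big\}.$$

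Condition on everything except one sign $\omega_{ij}$, and let $\Theta(v)$ collect the other terms in the braces. Let $\xi_{ij}$ be an independent standard Gaussian vector and $z_{ij}=\sqrt{\pi/2}\,B_{ij}^T\xi_{ij}/b$. By Assumption 2,

$$\phi_{ij}(v)-\phi_{ij}(v')\le\mathbb E_\xi|\langle z_{ij},v_i-v_i'\rangle|.$$

Hence

$$\begin{aligned}\mathbb E_\omega\sup_v\{\omega_{ij}\phi_{ij}(v)+\Theta(v)\}&=\tfrac12\sup_{v,v'}\{\phi_{ij}(v)-\phi_{ij}(v')+\Theta(v)+\Theta(v')\}\\&\le\tfrac12\mathbb E_\xi\sup_{v,v'}\{|\langle z_{ij},v_i-v_i'\rangle|+\Theta(v)+\Theta(v')\}\\&=\mathbb E_\xi\sup_v\{\langle z_{ij},v_i\rangle+\Theta(v)\}.\end{aligned}$$

The last step uses the symmetry between $v$ and $v'$ and the symmetry of $\xi_{ij}$. All suprema are finite because $H_t\succ0$.

Apply this replacement to each pair $(i,j)$ in turn, and put $z_i=\sum_jz_{ij}$. Then

$$\mathbb E\zeta_t^\pm\le2\,\mathbb E\sup_v\Big\{\langle z,v\rangle-\frac18\|v\|_{H_t}^2\Big\}=4\,\mathbb E\langle z,H_t^{-1}z\rangle.$$

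The $z_i$ are independent and centered, with $\mathbb E\|z_i\|^2\le\pi\sigma^2/(2b)$, so the claim follows. □

**Theorem 1.** *Under Assumptions 1 and 2, for every connected network, every $k\ge1$ and every $w\in\mathbb R^m$,*

$$\mathcal R_k\le2\big(F(w)-F^*\big)+\frac{\|w\|^2}{\eta}+4\pi\chi\frac{\sigma^2\eta}{bN}.\tag{3.4}$$

*In particular,*

$$\mathcal R_k^*\le13\Big(\min\Big\{\sigma R,\frac{R^2}\eta\Big\}+\chi\frac{\sigma^2\eta}{bN}\Big).\tag{3.5}$$

**Proof.** Let $u=(w,\dots,w)$ and $v^t=y^t-u$. Then $Au=0$ and $\|u\|_Q^2=n\bar s\|w\|^2$. Lemma 2 becomes

$$t\big(f(y^t)-f(u)\big)+\frac12\|x^t-u\|_Q^2+\frac{\rho t\beta_t}2\|Av^t\|^2\le\frac{n\bar s}2\|w\|^2.$$

By the definitions of $Z$ and $\zeta_t^+$,

$$f(y^t)-f(u)=\sum_i\big(F(y_i^t)-F(w)\big)-Z(v^t),$$

$$tZ(v^t)\le t\zeta_t^++\frac14\|v^t\|_Q^2+\frac{\rho t\beta_t}4\|Av^t\|^2.$$

Set $M=\max_{1\le t\le k}\mathbb E\|x^t-u\|_Q^2$. This is finite by induction on $t$, since proximal maps are nonexpansive and the subgradients of $f_i$ at zero have square-integrable norms. Convexity gives $\mathbb E\|v^t\|_Q^2\le M$ for $t\le k$. Also set

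$$U=kn\Big(F(w)-F^*+\frac{\|w\|^2}{2\eta}+2\pi\chi\frac{\sigma^2\eta}{bN}\Big).$$

Take expectations, and use Lemma 3, the inequality $tH_t^{-1}\preceq kH_k^{-1}$ and (3.2). For $1\le t\le k$, this yields

$$tn\mathcal R_t+\frac12\mathbb E\|x^t-u\|_Q^2+\frac{\rho t\beta_t}4\mathbb E\|Av^t\|^2\le\frac M4+U.$$

Every term on the left is nonnegative. Maximizing the second term over $t$ shows that $M\le4U$, so the right side is at most $2U$. At $t=k$ we obtain

$$kn\mathcal R_k\le2U,\qquad k\,\mathbb E\|v^k\|_{H_k}^2\le4U+8U=12U.\tag{3.6}$$

The first inequality is (3.4). If $r=0$, then $F$ is $\sigma$-Lipschitz, and (3.5) follows by taking for $w$ either zero or a minimizer of norm at most $R$. □

The same argument controls problem (1.1) itself, evaluated at each agent's own vector.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $F$ have a minimizer of norm at most $R$, and put $\hat F=\frac1n\sum_jf_j$. Then, with an absolute constant $C$,*

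$$\mathbb E\Big[\frac1n\sum_i\hat F(y_i^k)-\min_{\|z\|\le R}\hat F(z)\Big]\le C\kappa\Big(\frac{R^2}\eta+\chi\frac{\sigma^2\eta}{bN}\Big).$$

**Proof.** Let $w$ be that minimizer. A consensus vector $v=(e,\dots,e)$ has $\|v\|_{H_k}^2=n\|e\|^2/\eta$. Use $e=y_i^k-w$ in the definition of $\zeta_k^-$, and $e=z-w$ in that of $\zeta_k^+$. For $\|z\|\le R$, this gives

$$\hat F(y_i^k)-\hat F(z)\le F(y_i^k)-F^*+\frac{\zeta_k^++\zeta_k^-}{n}+\frac{\|y_i^k-w\|^2+4R^2}{4\eta}.$$

Since $kH_k\succeq S$, we have $\sum_i\|y_i^k-w\|^2/\eta\le\kappa\|v^k\|_{H_k}^2$. Average over $i$ and apply Lemma 3, (3.2) and (3.6). □

## 4. Worst-Case Examples

This section first shows that both terms of (3.5) occur, and then examines the influence of the parameters and of the network. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants.

### A. Lower Bound

In the main example, every loss pushes the variable upward, and a few rare losses hold it at zero. The rare losses prevail in the population. On the network, however, a slowly varying vector can bypass them cheaply, and Lemma 2 forces the algorithm to do about as well on the sample as that vector. The principle that sparse obstacles act through their capacity is classical in potential theory; see [15].

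**Theorem 2.** *Under Assumption 1, for every connected network, every $k\ge1$ and every $m\ge1$,*

$$\mathcal R_k^*\ge\frac1{7200\,\kappa}\Big(\min\Big\{\sigma R,\frac{R^2}\eta\Big\}+\frac{\sigma^2\eta}{bN}\Big).\tag{4.1}$$

**Proof.** It suffices to treat $m=1$, since coordinates on which the losses do not depend remain zero.

*Step 1: the first term.* Let every loss equal $a(|w-R|-R)$, where $a=\min\{\sigma,R/(2\eta)\}$. Summing the components of (2.1) gives

$$\sum_is_i(x_i^t-x_i^{t-1})=-\sum_ig_i^t\le na.$$

Thus $\sum_is_iy_i^k\le nak\le n\bar sR/2$, and hence $\frac1n\sum_i|y_i^k-R|\ge R/(2\kappa)$. Consequently,

$$\mathcal R_k^*\ge\frac{aR}{2\kappa}\ge\frac1{4\kappa}\min\Big\{\sigma R,\frac{R^2}\eta\Big\}.\tag{4.2}$$

*Step 2: rare losses.* Now fix $0<\varepsilon\le1/(49\kappa bN)$ and a new $a>0$. Let

$$\ell_{ij}(w)=a\Big(\frac{2\delta_{ij}}{\varepsilon}|w|-w\Big),\tag{4.3}$$

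where the $\delta_{ij}$ are independent Bernoulli variables with mean $\varepsilon$. Then $F(w)=a(2|w|-w)$ has minimum $F^*=0$ at zero. Since $F(w)\ge aw\ge-f_i(w)$,

$$n\mathcal R_k\ge-\mathbb Ef(y^k).\tag{4.4}$$

*Step 3: a bound valid for every sample.* Define $J\ge0$ by

$$J^2=\max_{1\le t\le k}\big(\|x^t\|_Q^2+\rho t\beta_t\|Ay^t\|^2\big).$$

As $t\beta_t\ge2$, we have $\|y^t\|_S^2=\|y^t\|_Q^2+\rho\|Ay^t\|^2\le\frac32J^2$ for $t\le k$. Lemma 2 with $u=0$ gives

$$J^2\le\max_{t\le k}\,2ta\sum_iy_i^t\le2ka\sqrt{n/s_{\min}}\,\sqrt{3/2}\,J,$$

and so $J\le\sqrt6\,ka\sqrt{n/s_{\min}}$.

Because $t/\beta_t$ is nondecreasing, $\|AX^t\|\le J\sqrt{k/(\rho\beta_k)}$ for all $t\le k$. The coefficients of the vectors $X^l$ in (3.3), at $t=k$, add up to $1+\gamma(k-1)\le\beta_k$. Also, $\langle Qx^k,u\rangle-\frac12\|x^k\|_Q^2\le\frac12\|u\|_S^2$. Lemma 2 therefore implies, for every $u\in\mathbb R^n$,

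$$kf(y^k)\le kf(u)+\frac12\|u\|_S^2+J\sqrt{k\rho\beta_k}\,\|Au\|.\tag{4.5}$$

*Step 4: bypassing the rare losses.* Let $\Pi$ be the set of agents $i$ with $\delta_{ij}=1$ for some $j$. With $e_i$ the $i$-th unit vector, $\psi^{(i)}=H_k^{-1}e_i/h_i$ has $i$-th entry one, and $\|\psi^{(i)}\|_{H_k}^2=1/h_i$. Let $\psi$ be the entrywise maximum of the $\psi^{(i)}$ over $i\in\Pi$, truncated to $[0,1]$. Put $\psi=0$ if $\Pi$ is empty. Then $\psi=1$ on $\Pi$.

The form $kH_k=S+T\rho L$ is a positive combination of squared entries and squared differences along edges. For $\psi$, each such square is at most the sum of the corresponding squares for the $\psi^{(i)}$, $i\in\Pi$. Hence $\|\psi\|_{H_k}^2\le\sum_{i\in\Pi}1/h_i$. Since $\mathbb P(i\in\Pi)\le b\varepsilon$, identity (3.2) gives

$$\mathbb E\|\psi\|_{H_k}^2\le\frac{b\varepsilon nN}{\eta}\le\frac{ns_{\min}}{49k}.\tag{4.6}$$

Take $u_i=\theta(1-\psi_i)$ with $\theta=a\eta/2$. This vector vanishes on $\Pi$, so $f(u)=-a\theta(n-\sum_i\psi_i)$. Furthermore,

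$$\sum_i\psi_i\le\sqrt{nk/s_{\min}}\,\|\psi\|_{H_k},\qquad\|u\|_S^2\le n\bar s\theta^2,\qquad\sqrt{\rho\beta_k}\,\|Au\|\le\theta\|\psi\|_{H_k}.$$

Substituting these bounds and the bound on $J$ into (4.5) yields

$$kf(y^k)\le-ka\theta n+\frac{n\bar s\theta^2}2+(1+\sqrt6)\,ka\theta\sqrt{nk/s_{\min}}\,\|\psi\|_{H_k}.$$

By (4.6) and $(1+\sqrt6)/7<1/2$, the last term has expectation at most $ka\theta n/2$. Together with (4.4), this proves

$$\mathcal R_k\ge\frac{a\theta}2-\frac{\theta^2}{2\eta}=\frac{a^2\eta}8.\tag{4.7}$$

*Step 5: normalization.* The loss (4.3) has Lipschitz constant $a(1+2\delta_{ij}/\varepsilon)$, whose second moment is $a^2(5+4/\varepsilon)\le9a^2/\varepsilon$. Choose $\varepsilon=1/(49\kappa bN)$ and $a=\sigma\sqrt\varepsilon/3$. Then Assumption 2 holds, and (4.7) gives

$$\mathcal R_k^*\ge\frac{\sigma^2\eta}{3528\,\kappa bN}.$$

Averaging this inequality with (4.2) proves (4.1). □

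**Remark 2.** Large Lipschitz constants are unnecessary if the dimension may grow. Take $m=\lceil49\kappa bN\rceil$ and

$$\ell(w)=\frac\sigma3\Big(2|w_I|-\frac1m\sum_{c=1}^mw_c\Big),$$

with $I$ uniform on $\{1,\dots,m\}$. The matrix $B$ with rows $\frac{\sqrt6\sigma}3e_I^T$ and $\frac{\sqrt3\sigma}{3m}\mathbf 1^T$ satisfies Assumption 2, and $\|B\|_F\le\sigma$ always. The algorithm separates by coordinates, and each coordinate is an instance of (4.3) with $\varepsilon=1/m$ and $a=\sigma/(3m)$. Adding (4.7) over the coordinates gives $\mathcal R_k\ge\sigma^2\eta/(3600\kappa bN)$.

### B. The Parameters $\rho$ and $\gamma$

Multiplying $\rho$ and all $p_i$ by a common positive factor changes $\eta$ and leaves $W$, $N$, $\kappa$ and $\chi$ unchanged. Let $\mathcal R_k^{\rm opt}$ be the infimum of $\mathcal R_k^*$ over this factor.

**Theorem 3.** *Let $G$ be vertex-transitive, let all $p_i$ be equal, and let Assumption 1 hold. Then all agents have the same expected excess risk. For every $k\ge1$, with absolute constants,*

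$$\mathcal R_k^*\asymp\min\Big\{\sigma R,\frac{R^2}\eta\Big\}+\frac{\sigma^2\eta}{bN},\qquad\qquad\mathcal R_k^{\rm opt}\asymp\frac{\sigma R}{\sqrt{bN}}.\tag{4.8}$$

*The second order is attained at $\eta=R\sqrt{bN}/\sigma$.*

**Proof.** The recursion (2.1), the law of the data and the matrix $H_k$ are invariant under automorphisms of $G$. Hence the agents have equal risks, and $\kappa=\chi=1$. Theorems 1 and 2 give the first relation. Its right side is at least $\sigma R/\sqrt{bN}$, by the arithmetic-geometric mean inequality and $bN\ge1$. At the stated $\eta$ it is at most $2\sigma R/\sqrt{bN}$. □

**Remark 3.** In this setting, write $d$, $p$ and $s=p+\rho d$ for the common values. Lemma 1 gives

$$\frac1N=K_{ii}=\frac1n\operatorname{tr}\Big(I+\frac{T\rho}{s}L\Big)^{-1}.\tag{4.9}$$

Thus $N$ is nondecreasing in $\gamma$ and nonincreasing in $p/\rho$, in line with the preference of [1] for large $\gamma$ and small proximal terms. Since $s\ge\rho d$, no admissible $p$ more than doubles the value of $N$ obtained with $p=\rho d$. The damping parameter can change the order: the walk has lifetime of order $k^2$ for fixed $\gamma$, but only of order $k$ when $\gamma\le1/k$. For $p=\rho d$, the tuned penalty is $\rho=\sigma k/(2dR\sqrt{bN})$.

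### C. Network Structure

Throughout this part, $p_i=\rho d_i$ and $\gamma\in(0,2]$ is fixed, so that $T\asymp k^2$.

**Corollary 2.** *On the torus $(\mathbb Z/q\mathbb Z)^\nu$, with $q\ge3$ and $n=q^\nu$,*

$$\mathcal R_k^{\rm opt}\asymp\frac{\sigma R}{\sqrt b}\Big(\frac1{\sqrt n}+\Phi_\nu(k)\Big),\qquad \Phi_\nu(k)=\begin{cases}k^{-1/2},&\nu=1,\\ k^{-1}\sqrt{\log(k+1)},&\nu=2,\\ k^{-1},&\nu\ge3.\end{cases}$$

*The constants depend only on $\nu$ and $\gamma$. The number of iterations needed to reach worst-case risk of order $\sigma R/\sqrt{bn}$ is accordingly of order $n$, $\sqrt{n\log n}$ and $\sqrt n$.*

**Proof.** The eigenvalues of $I-W$ are $\nu^{-1}\sum_{c=1}^\nu\sin^2(\pi j_c/q)\asymp\|j\|_\infty^2/q^2$, where $j$ runs over the integer points of $(-q/2,q/2]^\nu$. Grouping the terms of (4.9) by $l=\|j\|_\infty$ gives

$$\frac1N\asymp\frac1n+\frac1n\sum_{1\le l\le q/2}\frac{l^{\nu-1}}{1+Tl^2/q^2}\asymp\frac1n+\int_0^1\frac{z^{\nu-1}\,dz}{1+Tz^2}.$$

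For $T\ge1$, the integral has order $T^{-1/2}$, $T^{-1}\log(1+T)$ and $T^{-1}$ in the three cases. Now apply Theorem 3. □

The logarithm for $\nu=2$ is the one found by Dvoretzky and Erdős [16] in the range of the planar random walk.

Vertex-transitive graphs $G_j$ *converge locally* to a graph $G_\infty$ with root $o$ if, for each radius, their balls are eventually isomorphic, as rooted graphs, to the ball around $o$.

**Corollary 3.** *Let finite connected vertex-transitive graphs $G_j$ of degree $d$ converge locally to an infinite connected graph $G_\infty$. Fix $\rho,\gamma,b,\sigma,R$, and take $p_i=\rho d$. Then*

$$\sup_{k\ge1}\ \limsup_{j\to\infty}\ k\,\mathcal R_k^*(G_j)<\infty$$

*if and only if the simple random walk on $G_\infty$ is transient.*

**Proof.** Here $\eta=k/(2\rho d)$, so the first term in (4.8) is at most $2\rho dR^2/k$. The second term, multiplied by $k$, is comparable to

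$$(T+1)K_{ii}=\sum_{t\ge0}\Big(\frac T{T+1}\Big)^t(W^t)_{ii}.$$

As $j\to\infty$, local convergence and dominated convergence replace $(W^t)_{ii}$ by the return probability of the lazy walk on $G_\infty$. As $k\to\infty$, the resulting sum increases to the expected number of visits to $o$. This number is finite exactly when the walk is transient. □

**Remark 4.** On any regular graph, Theorems 1 and 2 place $\mathcal R_k^{\rm opt}$ between constant multiples of $\sigma R/\sqrt{bN}$ and $\sigma R\sqrt{\operatorname{tr}K/(bn)}$. If $I-W$ has spectral gap $\mu$, then $\operatorname{tr}K/n\le1/n+1/(1+T\mu)$, while always $N\le\min\{n,T+1\}$. Regular expanders therefore have the same tuned order as tori with $\nu\ge3$, even without transitivity. For independent data, a three-dimensional torus is already as good as the complete graph for this algorithm, up to constants.

## 5. Application to a Logistic Regression Problem

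Let each agent hold $b$ samples $(a_{ij},c_{ij})\in\mathbb R^m\times\{-1,1\}$, all drawn independently from one distribution, with $\mathbb E\|a_{ij}\|^2\le\sigma^2$. Take

$$\ell_{ij}(w)=\log\big(1+e^{-c_{ij}\langle a_{ij},w\rangle}\big)-\log2,$$

and let $r$ be any finite convex regularizer, such as the squared norm used in [1], an $\ell_1$ norm, or zero. Suppose that $F$ has a minimizer of norm at most $R$. Then Assumption 2 holds with $B_{ij}=a_{ij}^T$.

On a vertex-transitive network of degree $d$, choose

$$\gamma=2,\qquad p_i=\rho d,\qquad\rho=\frac{\sigma k}{2dR\sqrt{bN}}.$$

The walk has mean lifetime $T=2k^2-1$. Inequality (3.4) gives, for every agent,

$$\mathbb EF(y_i^k)-F^*\le(1+4\pi)\frac{\sigma R}{\sqrt{bN}}.\tag{5.1}$$

This bound involves neither the dimension nor a strong convexity modulus.

On a two-dimensional torus, the proof of Corollary 2 shows that $N\asymp n$ once $k\ge\sqrt{n\log n}$. Each agent then has excess risk $O(\sigma R/\sqrt{bn})$, and the number of iterations does not depend on $b$. By Corollary 1, its vector also minimizes the pooled training objective to this accuracy in expectation, relative to the ball of radius $R$. These upper bounds hold equally for the hinge and absolute losses. The lower bound of Theorem 2 concerns the whole class of losses and is not claimed for the logistic loss alone.

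## 6. Conclusions

Under Assumptions 1 and 2, the worst-case excess risk of DJP-ADMM has been determined up to absolute constants on vertex-transitive networks with equal proximal weights. It is governed by the range of a random walk whose lifetime is set by the iteration number and the damping parameter. This gives a rule for the penalty parameter, exact orders on tori, and transience as the criterion for the rate $O(1/k)$ to survive in the large-network limit.

Two questions remain open here. The upper and lower bounds do not match when $\kappa$ or $\chi$ is large. For general Lipschitz losses, $\sigma$ contains a factor $\sqrt m$, and the present proofs do not decide whether this factor can be removed.
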